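# Size-Independent Bounds on the Global Landscape of Discretized Kohn–Sham Problems with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\operatorname{tr}(X^\top AX)+q(\operatorname{diag}(XX^\top))$ over real $n\times p$ matrices with orthonormal columns, where the curvature of $q$ is bounded above by a matrix $W\succeq0$. The landscape is controlled by a single number $R^2\le\max_jW_{jj}$, whatever $n$, $p$, and $A$ are. If $q$ is convex, every local minimizer is within $2R^2$ of the global minimum in total value, and all sublevel sets of projectors above that level are connected. In the same case, a spectral gap larger than $2R^2$ at the minimizer with fractional occupations excludes spurious local minimizers. All three constants are sharp. If $q$ is nonconvex, minimum values and energy barriers agree with those of the model with fractional occupations up to $4R^2$. For the spinless finite difference Kohn–Sham energy on a periodic cube, with Coulomb nuclei and a concave local exchange-correlation term, we obtain such bounds uniformly in the number of atoms and in the mesh size, provided that the system is not negatively charged and the nuclear charge per unit cube is bounded. Without exchange-correlation, the total error of every local minimizer tends to zero when the spectrum accumulates on both sides of the Fermi level.

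**Key words.** orthogonality constraint, Kohn–Sham total energy minimization, global optimality, spurious local minimizer, energy barrier

**AMS subject classifications.** 65K05, 81V55, 90C26, 90C46

## 1. Introduction

We are interested in the local minimizers and the energy barriers of the problem

$$\min_{X\in\mathbb R^{n\times p}}\ f(X):=\operatorname{tr}(X^\top AX)+q\big(\operatorname{diag}(XX^\top)\big)\quad\text{s.t.}\quad X^\top X=I_p,\tag{1.1}$$

where $1\le p<n$, $A$ is any symmetric matrix, and $q$ satisfies the following condition.

**Assumption 1.1** (blanket assumption). The function $q:\mathbb R^n\to\mathbb R$ is continuously differentiable, and there is a matrix $W\succeq0$ such that

$$q(\sigma+d)\le q(\sigma)+\nabla q(\sigma)^\top d+\tfrac12d^\top Wd\qquad\forall\,\sigma,d\in\mathbb R^n.$$

We define the *interaction radius*

$$R:=\min_{c\in\mathbb R^n}\max_j\|W^{1/2}e_j-c\|,\qquad\text{so that}\qquad R^2\le\max_jW_{jj}.\tag{1.2}$$

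Thus $R^2$ is at most the self-interaction of one particle placed on one site.

*Example* 1.1. For $q(\sigma)=\frac\beta2\|\sigma\|^2$ with $\beta>0$, we have $R^2\le\beta$. The case $p=1$ is a discretized Bose–Einstein problem.

*Example* 1.2. In the Kohn–Sham model, $q$ is the sum of the Hartree energy $\frac12\sigma^\top W\sigma$ and an exchange-correlation term, which we take to be concave. Omitting that term gives the reduced Hartree–Fock model, in which $q$ is convex. On a three-dimensional cubic grid of mesh size $h$, we have $R^2=O(1/h)$ uniformly in the volume, whereas $\|W\|_2$ grows with the volume.

The objective depends on $X$ only through $XX^\top$. We write $f(X)=F(XX^\top)$ and set

$$F(D):=\operatorname{tr}(AD)+q(\operatorname{diag}D),\qquad H(D):=A+\operatorname{Diag}\big(\nabla q(\operatorname{diag}D)\big).$$

Problem (1.1) is then the minimization of $F$ over the set $\mathcal P$ of orthogonal projectors of rank $p$. The *ensemble model*, or model with fractional occupations [2], minimizes $F$ over the convex hull

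$$\mathcal D:=\{D\mid 0\preceq D\preceq I,\ \operatorname{tr}D=p\}.$$

### 1.1. Overview of existing results

Problem (1.1) is one of the two model classes of Gao, Liu, Chen, and Yuan [8]. They prove that the accumulation points of their gradient reflection (GR) and gradient projection (GP) methods are stationary. They also observe that different solvers usually return the same function value in spite of the nonconvexity, and they leave global optimality for future work. Local convergence rates of direct minimization are studied in [6], and the landscape of Example 1.1 with $p=1$ in [17].

For convex $q$, a stationary point $P$ is globally optimal if it obeys the *aufbau principle*, that is, if it projects onto $p$ lowest eigenvectors of $H(P)$. In unrestricted Hartree–Fock theory, minimizers obey this principle, and fractional occupations do not lower the energy [4, 10]. For (1.1), even a global minimizer may violate it, as shown by Liu, Wen, Wang, Ulbrich, and Yuan [12].

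The work [12] is the closest to ours. It establishes the aufbau principle at a local minimizer with positive density when the spectral gap at that minimizer exceeds a quantity of order $\|W\|_2$. The proof rotates one occupied orbital into one unoccupied orbital. The preprint [18] likewise bounds individual level inversions by two-orbital interaction terms. Adding such bounds over the orbitals gives an error proportional to $p$, which is the order of the energy itself.

Related ideas occur elsewhere in optimization. Aubin and Ekeland [3] bound the duality gap of separable problems independently of the number of summands, when the number of coupling constraints is fixed. For low-rank semidefinite programming, second-order conditions give exact optimality by dimension counting [5] and approximate optimality by averaging over tangent directions [13]. We know of no earlier bound for the local minimizers or the barriers of (1.1) that is independent of the size of the system.

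### 1.2. Contributions

We show that the nonconvexity of the orthogonality constraints accounts for only a bounded amount of energy in (1.1).

First, let $q$ be convex. Then every local minimizer $P\in\mathcal P$ satisfies

$$F(P)\le\min_{\mathcal D}F+2R^2.$$

This requires no spectral gap, weak coupling, or randomness. The same constant bounds the level above which sublevel sets are connected, and the gap above which there are no spurious local minimizers (Theorem 3.3). It is optimal in each role. If $q$ is also analytic, GR and GP with a small fixed step size attain the bound from almost every initial point.

Second, let $q$ be nonconvex. Poor local minimizers can then exist, but deep ones are inherited from the ensemble model: its minimum values and barriers agree with those of (1.1) up to $4R^2$ (Theorem 3.4).

Third, for the finite difference Kohn–Sham energy under Assumption 4.1, we replace $R^2$ by $C(z+a)$ (Theorem 4.5). Here $C$ is an absolute constant, $z$ bounds the nuclear charge in a unit cube, and $a$ is the strength of the exchange-correlation potential. For the reduced Hartree–Fock model with a dense spectrum at the Fermi level, the total error tends to zero (Theorem 4.6).

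The mechanism is as follows. If $k$ orbitals are misplaced, there are $k^2$ rotations that lower the linearized energy. At a local minimizer, the interaction has to block all of them. However, the map from these rotations to the change of density has nuclear norm only $O(k)$. The resulting estimate is uniform in $A$, so we can deform $A$ and obtain information about barriers as well.

### 1.3. Organization

Section 2 derives the basic estimate from the second-order condition. Section 3 describes the landscape of (1.1). Section 4 treats the Kohn–Sham energy uniformly in the mesh size, and section 5 concludes.

### 1.4. Notation

We write $\langle B,D\rangle=\operatorname{tr}(B^\top D)$, $\|d\|_W^2=d^\top Wd$, and $t_+=\max\{t,0\}$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. The entrywise product is $\circ$, and $\le$ between vectors or matrices is entrywise. The eigenvalues $\lambda_i(H)$ are in increasing order, and $\Pi_{<\mu}(H)$ and $\Pi_{\le\mu}(H)$ are spectral projectors. Finally,

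$$\mathcal P_c:=\{P\in\mathcal P\mid F(P)<c\},\qquad\mathcal D_c:=\{D\in\mathcal D\mid F(D)<c\},$$

and "component" means connected component.

## 2. A consequence of second-order optimality

In this section, we recall the second-order condition and then apply it to all tangent directions together.

### 2.1. Optimality condition

For $\sigma\in\mathbb R^n$, define

$$F_\sigma(D):=\operatorname{tr}(AD)+q(\sigma)+\nabla q(\sigma)^\top(\operatorname{diag}D-\sigma)+\tfrac12\|\operatorname{diag}D-\sigma\|_W^2.\tag{2.1}$$

This is a convex objective of the same type as $F$, with the same $W$. We have $F\le F_\sigma$, with equality when $\operatorname{diag}D=\sigma$.

A point $P\in\mathcal P$ is *stationary* if it commutes with $H=H(P)$. In that case we choose orthonormal eigenvectors $X=[x_1,\dots,x_p]$ and $Y=[y_1,\dots,y_{n-p}]$ of $H$ that span the range and the kernel of $P$. Their eigenvalues are ordered as

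$$\alpha_1\ge\dots\ge\alpha_p\qquad\text{and}\qquad\beta_1\le\dots\le\beta_{n-p}.$$

**Definition 2.1.** *A stationary point is called stable if*

$$\sum_{i,l}(\alpha_i-\beta_l)K_{il}^2\le2\,\|\operatorname{diag}(XKY^\top)\|_W^2\qquad\forall\,K\in\mathbb R^{p\times(n-p)}.\tag{2.2}$$

The next lemma is the usual second-order condition [6, 12], applied to (2.1).

**Lemma 2.2.** *Every local minimizer of $F$ on $\mathcal P$ is stable. If $q$ is twice continuously differentiable, so is every stationary point with positive semidefinite Riemannian Hessian.*

*Proof.* A local minimizer $P$ is stationary. It is also a local minimizer of $F_\sigma$ with $\sigma=\operatorname{diag}P$. For $Z=YK^\top$, the projector onto the range of $X+tZ$ is

$$P(t)=P+t(XZ^\top+ZX^\top)+t^2(ZZ^\top-XZ^\top ZX^\top)+O(t^3).$$

Hence

$$F_\sigma(P(t))-F_\sigma(P)=t^2\Big(\sum_{i,l}(\beta_l-\alpha_i)K_{il}^2+2\|\operatorname{diag}(XKY^\top)\|_W^2\Big)+O(t^3),$$

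which gives (2.2). For the second claim, expand $F$ in the same way and use $\nabla^2q\preceq W$. ∎

At a stationary point, let $k$ be the number of indices $i\le\min\{p,n-p\}$ with $\alpha_i>\beta_i$. Exchanging $\alpha_1,\dots,\alpha_k$ for $\beta_1,\dots,\beta_k$ produces the $p$ lowest eigenvalues of $H$. Therefore

$$g:=\max_{D\in\mathcal D}\langle H,P-D\rangle=\sum_{i=1}^k(\alpha_i-\beta_i),\qquad\alpha_1\le\beta_1+g.\tag{2.3}$$

We estimate $g$ through the $p\times(n-p)$ matrix $M$ with entries

$$M_{il}:=\sqrt{(\alpha_i-\beta_l)_+}.$$

### 2.2. The nuclear norm estimate

For matrices $U$ and $V$ with $n$ rows, let $T_{U,V}$ be the linear map $K\mapsto W^{1/2}\operatorname{diag}(UKV^\top)$. Its domain carries the Frobenius norm.

**Lemma 2.3.** *We have $\|T_{U,V}\|_*\le(\max_jW_{jj})^{1/2}\|U\|_{\rm F}\|V\|_{\rm F}$. If $U^\top V=0$, then $\|T_{U,V}\|_*\le R\,\|U\|_{\rm F}\|V\|_{\rm F}$.*

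*Proof.* Let $u_j^\top$ and $v_j^\top$ be the rows of $U$ and $V$. The identity

$$T_{U,V}K=\sum_j(u_j^\top Kv_j)\,(W^{1/2}e_j-c)$$

holds for $c=0$. It holds for every $c$ if $\sum_ju_jv_j^\top=U^\top V=0$. The $j$th summand is a map of rank at most one and norm $\|u_j\|\|v_j\|\|W^{1/2}e_j-c\|$. Both claims follow from the triangle and Cauchy–Schwarz inequalities. ∎

**Lemma 2.4.** *Let $P$ be stable. Suppose that $\|T_{U,V}\|_*\le r\|U\|_{\rm F}\|V\|_{\rm F}$ whenever the columns of $U$ are multiples of vectors $x_i$ and the nonzero columns of $V$ are multiples of vectors $y_l$ with $\beta_l<\alpha_1$. Then $\|M\|_2^2\le2r^2$. In particular, $\|M\|_2^2\le2R^2$.*

*Proof.* Assume $M\ne0$. Since $M\ge0$, there are nonnegative unit vectors $\xi,\eta$ with $\xi^\top M\eta=\|M\|_2$, and $\eta_l=0$ whenever $\beta_l\ge\alpha_1$. Let $T=T_{U,V}$ with $U=X\operatorname{Diag}(\xi)$ and $V=Y\operatorname{Diag}(\eta)$, so that $\|T\|_*\le r$.

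Replace $K_{il}$ by $\xi_i\eta_lK_{il}$ in (2.2). This shows that the diagonal operator with entries $\xi_i^2\eta_l^2(\alpha_i-\beta_l)$ is at most $2T^*T$ in the semidefinite order. By Weyl's monotonicity theorem, its ordered eigenvalues are at most those of $2T^*T$. Summing the square roots of the positive ones gives

$$\sum_{i,l}\xi_i\eta_lM_{il}\le\sqrt2\,\|T\|_*\le\sqrt2\,r.$$

The last claim follows from Lemma 2.3. ∎

**Lemma 2.5.** *At any stationary point,*

$$(k+\sqrt k)\,g\le2\|M\|_2^2,\qquad\text{and hence}\qquad g\le\|M\|_2^2.\tag{2.4}$$

*If $1\le m\le\min\{p,n-p\}$ and $\lambda_{p+m}(H)-\lambda_{p+1-m}(H)\le\omega$, then also*

$$g\le2\|M\|_2^2/m+\sqrt{2\omega}\,\|M\|_2.\tag{2.5}$$

*Proof.* We may assume $k\ge1$. Choose $\mu\in(\beta_k,\alpha_k)$, and set $u_i=\alpha_i-\mu$ and $w_l=\mu-\beta_l$ for $i,l\le k$. Their sums $\bar u$ and $\bar w$ satisfy $\bar u+\bar w=g$. Let $M_0$ be the leading $k\times k$ block of $M$. By the Cauchy–Schwarz inequality,

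$$(M_0M_0^\top)_{ii'}=\sum_l\sqrt{(u_i+w_l)(u_{i'}+w_l)}\ge k\sqrt{u_iu_{i'}}+\bar w.$$

In other words, $M_0M_0^\top\ge k(\bar u\,\xi\xi^\top+\bar w\,\eta\eta^\top)$ entrywise, where $\xi_i=\sqrt{u_i/\bar u}$ and $\eta_i=1/\sqrt k$. These are unit vectors with $\xi^\top\eta\ge1/\sqrt k$. Testing with the nonnegative vector $\xi+\eta$ gives $\|M\|_2^2\ge kg(1+\xi^\top\eta)/2$, which proves (2.4).

Next, put $\mu_+=\lambda_{p+m}(H)$ and $\mu_-=\lambda_{p+1-m}(H)$. Since $\beta_m\le\mu_+$, each of the first $m$ columns of $M$ dominates the vector with entries $\sqrt{(\alpha_i-\mu_+)_+}$. Hence $m\sum_i(\alpha_i-\mu_+)_+\le\|M\|_2^2$. In the same way, $\alpha_m\ge\mu_-$ gives $m\sum_l(\mu_--\beta_l)_+\le\|M\|_2^2$. Together with (2.4), this yields

$$g\le\frac{2\|M\|_2^2}m+k\omega\le\frac{2\|M\|_2^2}m+\frac{2\omega\|M\|_2^2}g.$$

Solving for $g$ proves (2.5). ∎

## 3. Global landscape

In this section, we treat convex $q$ first and then pass to general $q$ through the majorants (2.1).

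We use the following elementary fact. A component $O$ of $\mathcal P_c$ is open in $\mathcal P$, and it contains every point of its closure at which $F<c$. Hence $\inf_OF$ is attained in $O$, at a local minimizer. The same holds for $\mathcal D_c$.

### 3.1. The convex case

Let $q$ be convex and let $D^*$ minimize $F$ over $\mathcal D$. Put

$$H^*:=H(D^*),\qquad\gamma:=\lambda_{p+1}(H^*)-\lambda_p(H^*).$$

The matrix $D^*$ minimizes $\langle H^*,\cdot\rangle$ over $\mathcal D$. If $\gamma>0$, it is therefore the projector onto the $p$ lowest eigenvectors of $H^*$.

**Lemma 3.1.** *Let $q$ be convex, let $\gamma>0$, and let $P\ne D^*$ be stationary. Write $H(P)=H^*+\operatorname{Diag}(v)$ and*

$$t:=\big(v^\top\operatorname{diag}(P-D^*)\big)^{1/2},\qquad u:=\langle H^*,P-D^*\rangle,\qquad r:=\operatorname{tr}\big(P(I-D^*)\big).$$

*Then $|v^\top d|\le t\|d\|_W$ for all $d$, and*

$$t^2+u\le g,\qquad u\ge\gamma r>0,\tag{3.1}$$

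$$\gamma+\alpha_1-\beta_1\le2u+t\,\|x_1\circ x_1-y_1\circ y_1\|_W.\tag{3.2}$$

*Proof.* Let $\sigma=\operatorname{diag}P$ and $\sigma^*=\operatorname{diag}D^*$. Bound $q(\sigma-d)$ from below by convexity at $\sigma^*$, and from above by Assumption 1.1 at $\sigma$. This gives

$$v^\top d-\tfrac12\|d\|_W^2\le q(\sigma)-q(\sigma^*)-\nabla q(\sigma^*)^\top(\sigma-\sigma^*).$$

Exchange $\sigma$ and $\sigma^*$, replace $d$ by $-d$, and add. We get $2v^\top d-\|d\|_W^2\le t^2$, and rescaling $d$ proves the first claim. Moreover, $t^2+u=\langle H(P),P-D^*\rangle\le g$.

Shift $A$ by a multiple of $I$ so that $\lambda_{p+1}(H^*)=-\lambda_p(H^*)=\gamma/2$. Split $H^*=H_+-H_-$ into its positive and negative parts. Since $r=\operatorname{tr}((I-P)D^*)$ as well,

$$u=\operatorname{tr}(H_+P)+\operatorname{tr}(H_-(I-P))\ge\gamma r.$$

Finally,

$$x_1^\top H^*x_1\le\operatorname{tr}(H_+P)-\tfrac\gamma2(1-r),\qquad y_1^\top H^*y_1\ge\tfrac\gamma2(1-r)-\operatorname{tr}(H_-(I-P)).$$

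So $x_1^\top H^*x_1-y_1^\top H^*y_1\le2u-\gamma$. Adding $v^\top(x_1\circ x_1-y_1\circ y_1)$ to both sides gives (3.2). ∎

The next lemma turns information about local minimizers into information about barriers.

**Lemma 3.2.** *Let $P_1\in\mathcal P$ and $F^s(D):=F(D)+s(p-\langle P_1,D\rangle)$. Suppose that, for each $s\in[0,\bar s]$, every local minimizer of $F^s$ on $\mathcal P$ has $F^s\le c_0$. Suppose also that $P_1$ is the only local minimizer of $F^{\bar s}$. Then $\mathcal P_c$ is connected for every $c>c_0$.*

*Proof.* Let $O$ be a component of $\mathcal P_c$, and let $\psi(s)$ be the minimum of $F^s$ over the closure of $O$. The function $\psi$ is continuous, and $\psi(0)<c$.

If $\psi(s)<c$, the minimum is attained in $O$, because $F\le F^s$. It is then attained at a local minimizer of $F^s$, so $\psi(s)\le c_0$. Thus $\psi$ takes no value in $(c_0,c)$, and by continuity $\psi(\bar s)\le c_0$. The corresponding minimizer must be $P_1$. Hence every component of $\mathcal P_c$ contains $P_1$. ∎

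**Theorem 3.3.** *Let Assumption 1.1 hold and let $q$ be convex.*

(i) *Every stable point $P$, and in particular every local minimizer, satisfies $F(P)\le\min_{\mathcal D}F+2R^2$.*

(ii) *If $\gamma>2R^2$, then $D^*$ is the only stable point.*

(iii) *The set $\mathcal P_c$ is connected for every $c>\min_{\mathcal P}F+2R^2$.*

*Proof.* (i) By convexity and Lemmas 2.4 and 2.5,

$$F(P)-F(D^*)\le\langle H(P),P-D^*\rangle\le g\le2R^2.$$

(ii) Suppose that $P\ne D^*$ is stable. We use the notation and the shift from the proof of Lemma 3.1. By (3.1), $k\ge1$.

Assume first that $t\ge R$. Since $x_1\circ x_1$ and $y_1\circ y_1$ are probability vectors, (1.2) gives $\|x_1\circ x_1-y_1\circ y_1\|_W\le2R$. Also $\alpha_1-\beta_1\ge g/k$. By (3.1), (3.2), and (2.4),

$$\gamma\le2(g-t^2)+2Rt-\frac gk\le\Big(2-\frac1k\Big)\frac{4R^2}{k+\sqrt k}\le2R^2,$$

which is a contradiction.

Assume now that $t<R$. We have $|v_i-v_j|\le t\|e_i-e_j\|_W\le2Rt$. After adding a multiple of $I$ to $H=H(P)$, we can thus write $H=H^*+E$ with $\|E\|_2\le Rt<\gamma/2$. Then $H$ is nonsingular and has exactly $p$ negative eigenvalues. Since $k\ge1$, it follows that $\alpha_1>0$.

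We argue as in the $\sin2\theta$ theorem [7]. Write $x_1=\cos\theta\,x_++\sin\theta\,x_-$ with $\theta\in[0,\pi/2]$, where $x_+$ and $x_-$ are unit vectors in the kernel and the range of $D^*$. Then

$$\alpha_1\cos2\theta=x_1^\top(I-2D^*)Hx_1\ge\gamma/2-Rt>0,$$

so $\cos^2\theta>1/2$. Furthermore,

$$0=(\sin\theta\,x_+-\cos\theta\,x_-)^\top Hx_1\ge\gamma\sin\theta\cos\theta-Rt.$$

Hence $\sin^2\theta\le2R^2t^2/\gamma^2\le t^2/\gamma$. Since $r\ge\cos^2\theta$, (3.1) gives

$$g\ge t^2+\gamma\cos^2\theta\ge\gamma>2R^2,$$

which is again a contradiction.

(iii) Let $P_1$ minimize $F$ over $\mathcal P$. Up to a constant, $F^s$ is obtained from $F$ by replacing $A$ with $A-sP_1$. By (i), its local minimizers satisfy

$$F^s\le F^s(P_1)+2R^2=\min_{\mathcal P}F+2R^2.$$

Since $P_1$ commutes with $H(P_1)$, for large $\bar s$ it projects onto the $p$ lowest eigenvectors of $H(P_1)-\bar sP_1$, with a gap larger than $2R^2$. By convexity, it then minimizes $F^{\bar s}$ over $\mathcal D$. By (ii), it is the only local minimizer of $F^{\bar s}$ on $\mathcal P$. Now apply Lemma 3.2. ∎

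### 3.2. The nonconvex case

For $c'\in\mathbb R$, let

$$O_\sigma:=\{P\in\mathcal P\mid F_\sigma(P)<c'\}\subset\mathcal P_{c'}.$$

Since $F_\sigma(P)$ is continuous in $\sigma$, a nonempty $O_\sigma$ meets $O_{\sigma'}$ for all $\sigma'$ near $\sigma$. We obtain the following gluing principle.

(G) *If $\Sigma$ is connected and $O_\sigma$ is nonempty and connected for each $\sigma\in\Sigma$, then $\bigcup_{\sigma\in\Sigma}O_\sigma$ is connected.*

**Theorem 3.4.** *Let Assumption 1.1 hold, and let $\mathcal O$ be a component of $\mathcal D_c$. Then there is a component $O$ of $\mathcal P_{c+4R^2}$ such that*

$$\mathcal O\cap\mathcal P\subset O\qquad\text{and}\qquad\inf_OF\le\inf_{\mathcal O}F+2R^2.$$

*Proof.* Take $c'=c+4R^2$ and $\Sigma=\operatorname{diag}\mathcal O$. Let $D\in\mathcal O$ and $\sigma=\operatorname{diag}D$. Theorem 3.3(i), applied to $F_\sigma$, gives

$$\min_{\mathcal P}F_\sigma\le F(D)+2R^2<c+2R^2.\tag{3.3}$$

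So $O_\sigma$ is nonempty, and it is connected by Theorem 3.3(iii). By (G), all these sets lie in one component $O$ of $\mathcal P_{c'}$. If $D$ is a projector, then $D\in O_\sigma$. The bound on the infimum follows from (3.3) and $F\le F_\sigma$. ∎

*Remark* 3.5. Taking $c$ large gives $0\le\min_{\mathcal P}F-\min_{\mathcal D}F\le2R^2$. Next, define the mountain pass level of two projectors as the infimum, over the paths joining them, of the maximum of $F$ along the path. By Theorem 3.4, restricting the paths from $\mathcal D$ to $\mathcal P$ raises this level by at most $4R^2$.

### 3.3. Sharpness

The constant $2R^2$ cannot be lowered in any part of Theorem 3.3. Let $n=2$, $p=1$, $0<\delta<2R^2$, and

$$A=\frac\delta2\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad q(\sigma)=\frac{R^2}2(\sigma_1-\sigma_2)^2,\qquad W=\nabla^2q.$$

The interaction radius is $R$. For $X=(\cos\theta,\sin\theta)^\top$ and $u=\sin2\theta$,

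$$f=\tfrac12\delta u+\tfrac12R^2(1-u^2).$$

Both $u=-1$ and $u=1$ give strict local minimizers on $\mathcal P$, and their values differ by $\delta$. The first is $D^*$, with $H^*=A$ and $\gamma=\delta$. The set $\mathcal P_c$ is disconnected for $c$ slightly above $\min_{\mathcal P}F+\delta$. Now let $\delta\uparrow2R^2$.

The two structural hypotheses of Theorem 3.3(i) are also needed. Let $n=2p$, and let $A=P_0$ be the projector onto the first $p$ coordinates.

- If $q(\sigma)=-\|\sigma\|^2$, we may take $W=0$. Still, $P_0$ is a local minimizer with error $p$.
- Let $F(D)=\operatorname{tr}(AD)+2\|P_0D(I-P_0)\|_{\rm F}^2$. This function is convex with bounded curvature, but its nonlinear term is not a function of the diagonal. In terms of the principal angles between $P$ and $P_0$, we have $F(P)=\sum_i\cos^2\theta_i(1+2\sin^2\theta_i)$. Again $P_0$ is a local minimizer with error $p$.

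### 3.4. Global property of GR and GP

Let $V=X-\tau\nabla f(X)$. The GP step of [8] replaces $X$ by the polar factor of $V$. The GR step replaces it by $(2V(V^\top V)^\dagger V^\top-I)X$. The correction step of [8] is inactive for (1.1).

**Corollary 3.6.** *Let Assumption 1.1 hold, and let $q$ be convex and real analytic. There is $\tau_0>0$, depending on the problem, with the following property. For each $\tau\in(0,\tau_0)$ and almost every feasible initial point, the projectors generated by GR or GP converge to a stable point. Its value is at most $\min_{\mathcal D}F+2R^2$, and it is the global minimizer if $\gamma>2R^2$.*

*Proof.* Put $\Lambda=X^\top\nabla f(X)$, $G=(I-XX^\top)\nabla f(X)$, and $Z=-\tau G(I-\tau\Lambda)^{-1}$. Then $V=(X+Z)(I-\tau\Lambda)$. Each method therefore induces a map $\Gamma_\tau$ of $\mathcal P$, smooth in $(\tau,P)$ for small $\tau$, with

$$\Gamma_\tau(P)=P+\iota(ZX^\top+XZ^\top)+O(\|Z\|_{\rm F}^2).$$

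Here $\iota=1$ for GP and $\iota=2$ for GR. For small $\tau$, the differential of $\Gamma_\tau$ is invertible everywhere, the step length is comparable to $\tau\|G\|_{\rm F}$, and $F$ decreases by at least $\tau\|G\|_{\rm F}^2/2$. For an analytic function on a compact analytic manifold, the last two properties imply convergence to a stationary point, by the Łojasiewicz argument of [1].

At a stationary point, the differential of $\Gamma_\tau$ acts on matrices $Z'$ with $X^\top Z'=0$ by

$$Z'\mapsto Z'-\iota\tau\operatorname{Hess}f[Z'](I-\tau\Lambda)^{-1}.$$

If the point is not stable, the Hessian has a negative eigenvalue by Lemma 2.2. Right multiplication by $(I-\tau\Lambda)^{-1}$ is positive definite, so the differential has an eigenvalue larger than one. For a $C^1$ map with everywhere invertible differential, the initial points whose orbits converge to such fixed points form a null set [9, Theorem 2]. The rest follows from Theorem 3.3. ∎

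## 4. Kohn–Sham total energy minimization

For the Coulomb interaction, the bounds of section 3 are uniform in the number of atoms, but they deteriorate under mesh refinement. In this section, we remove that dependence. The letter $C$ denotes positive absolute constants that may change from line to line.

### 4.1. The discretized model

Consider a periodic cube of side $\ell\ge1$ in three dimensions, with a uniform grid of $n=N^3$ points and mesh size $h=\ell/N\le1$. Let $\nabla_1,\nabla_2,\nabla_3$ be the forward difference quotients, and set

$$L:=\sum_{d=1}^3\nabla_d^\top\nabla_d,\qquad W:=4\pi h^{-3}L^\dagger.$$

Let $\nu_j\ge0$ be the nuclear charge at the grid point $j$. With $\varrho=\operatorname{diag}D$, the spinless Kohn–Sham energy is

$$F(D)=\operatorname{tr}\Big(\big(\tfrac12L-\operatorname{Diag}(W\nu)\big)D\Big)+\tfrac12\varrho^\top W\varrho+h^3\sum_je_{\rm xc}(\varrho_j/h^3).\tag{4.1}$$

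**Assumption 4.1.**

(i) Every closed axis-parallel unit cube carries nuclear charge at most $z$, where $z\ge1$. Moreover, $p\le\sum_j\nu_j$.

(ii) The function $e_{\rm xc}$ is concave and continuously differentiable on $[0,\infty)$, and $-as^{1/3}\le e_{\rm xc}'(s)\le0$ for some $a\ge0$.

Point nuclei and Dirac exchange are allowed, and no regular arrangement of the nuclei is required. Extending $e_{\rm xc}$ by a constant to $s<0$, we see that Assumption 1.1 holds.

The eigenvectors of $L$ are the plane waves with integer frequencies $\xi\in(-N/2,N/2]^3$. The eigenvalues $\hat L(\xi)=4h^{-2}\sum_d\sin^2(\pi\xi_d/N)$ lie between $16|\xi|^2/\ell^2$ and $4\pi^2|\xi|^2/\ell^2$. Comparing a sum with an integral, we get

$$\frac1n\sum_{\xi\ne0}\phi(\hat L(\xi))\le Ch^3\int_0^\infty\phi(r^2)\,r^2\,dr\tag{4.2}$$

for every nonincreasing $\phi\ge0$. When the term $\xi=0$ is included, the left-hand side is the common diagonal entry of $\phi(L)$. Since $\|L\|_2\le12/h^2$, (4.2) gives $W_{jj}\le C/h$. By considering a cube of frequencies around the origin, we also get

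$$\#\{\xi\mid\hat L(\xi)\le12\pi^2r^{2/3}/\ell^2\}\ge r\qquad\text{for }1\le r\le n.\tag{4.3}$$

### 4.2. Orbitals of bounded kinetic energy

The mesh size in Lemma 2.3 can be replaced by the length scale of the orbitals.

**Lemma 4.2.** *Let $\kappa>0$. If every column $u$ of $U$ and of $V$ satisfies $u^\top Lu\le\kappa^2\|u\|^2$, then $\|T_{U,V}\|_*\le C\sqrt\kappa\,\|U\|_{\rm F}\|V\|_{\rm F}$.*

*Proof.* Let $W'=W(\kappa^2I+L)^{-1}$. By (4.2), $W'_{jj}\le C/\kappa$. Since translation invariant matrices commute,

$$\|\sigma\|_W^2=\kappa^2\|\sigma\|_{W'}^2+\sum_d\|\nabla_d\sigma\|_{W'}^2.$$

With $\sigma=\operatorname{diag}(UKV^\top)$, the map $T_{U,V}$ thus has the same nuclear norm as the map obtained by stacking $K\mapsto\kappa W'^{1/2}\sigma$ and the three maps $K\mapsto W'^{1/2}\nabla_d\sigma$. Let $V^{(d)}$ be $V$ translated by one grid step in direction $d$. Then

$$\nabla_d\sigma=\operatorname{diag}\big((\nabla_dU)K(V^{(d)})^\top\big)+\operatorname{diag}\big(UK(\nabla_dV)^\top\big).$$

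We obtain seven terms in total. By the first bound of Lemma 2.3, with $W'$ in place of $W$, each has nuclear norm at most $(C/\kappa)^{1/2}\kappa\|U\|_{\rm F}\|V\|_{\rm F}$. ∎

### 4.3. A screening estimate

To use Lemma 4.2, we must bound the kinetic energy of individual orbitals in the presence of arbitrarily many nuclei. For a symmetric matrix $B$ with $-bI\preceq B\preceq0$, define the convex energy and its gradient

$$E_B(D):=\operatorname{tr}\Big(\big(\tfrac12L-\operatorname{Diag}(W\nu)+B\big)D\Big)+\tfrac12\varrho^\top W\varrho,$$

$$H_B(D):=\tfrac12L-\operatorname{Diag}\big(W(\nu-\varrho)\big)+B.$$

The use of the maximum principle for screening goes back to Thomas–Fermi theory [11]; see [14, 16] for other models. The treatment of the singularities below is a discrete form of the Kato class technique [15]. We need a version that does not assume the aufbau principle.

**Lemma 4.3.** *Let Assumption 4.1(i) hold. Let $D\in\mathcal D$ and $H=H_B(D)$, and suppose that $D\succeq\Pi_{<\mu}(H)$. Let $\delta\ge0$ and $\Pi=\Pi_{\le\mu+\delta}(H)$.*

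(i) *Every unit vector $x$ in the range of $\Pi$ satisfies $x^\top Lx\le C(z^2+b+\delta)$.*

(ii) *If $B$ is diagonal, then $\Pi_{jj}\le Ch^3(z^2+b+\delta)^{3/2}$ for all $j$.*

*Proof.* Let $c_0>0$ be an absolute constant, to be fixed in Step 2. If $zh^3\ge c_0$, both claims follow from $\|L\|_2\le12/h^2$ and $\Pi_{jj}\le1$. So assume $zh^3<c_0$.

*Step 1: the short-range nuclear potential.* The matrix $e^{-tL}$ is a tensor product of three one-dimensional kernels. Each kernel $\theta$ is the law, modulo $N$, of the difference of two independent Poisson variables with mean $t/h^2$. Such a Poisson law is unimodal with maximum at most $h/\sqrt t$. Convolution and reduction modulo $N$ do not increase the variation, so $\sum_i|\theta_{i+1}-\theta_i|\le2h/\sqrt t$.

Partition the cycle into arcs of length at most one, each with at least $1/(2h)$ points. On an arc, the maximum of $\theta$ is at most its mean plus its variation. These maxima therefore sum to at most $2h(1+t^{-1/2})$. A product of three arcs carries charge at most $z$, and hence

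$$e^{-tL}\nu\le Czh^3(1+t^{-3/2}).\tag{4.4}$$

Define

$$S:=(I+L)^{-1},\qquad\Upsilon:=4\pi h^{-3}(S+S^2)\nu,\qquad G_s:=(\tfrac12L+sI)^{-1}.$$

The matrices $S$ and $G_s$ are entrywise nonnegative, and $S$ is doubly stochastic. From $S^2=\int_0^\infty te^{-t}e^{-tL}dt$ and (4.4), we get

$$S^2\nu\le Czh^3,\qquad S^2\Upsilon\le Cz.\tag{4.5}$$

Similarly, for $s\ge1$,

$$G_s\Upsilon\le Cz\int_0^\infty\!\!\int_0^\infty e^{-su}(1+t)e^{-t}\big(1+(t+u/2)^{-3/2}\big)\,dt\,du\le Cz/\sqrt s.$$

So there is $s_0=Cz^2\ge1$ such that the row sums of $G_s\operatorname{Diag}(\Upsilon)$ are at most $1/2$ for all $s\ge s_0$. Its spectral radius is then at most $1/2$, which means that

$$\operatorname{Diag}(\Upsilon)\preceq\tfrac14L+\tfrac s2I\qquad(s\ge s_0).\tag{4.6}$$

*Step 2: the smoothed total potential.* Let $\Phi=W(\nu-\varrho)$ and $\Psi=S^2\Phi$. Let $j$ be a maximum point of $\Psi$, and put $\zeta=\Psi_j+\mu$. Since $p\le\sum_i\nu_i$, we have $L\Phi\le4\pi h^{-3}(\nu-\varrho)$. Hence $\Phi-\Psi=(S+S^2)L\Phi\le\Upsilon$. With (4.6), this gives

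$$\Phi+\mu\le\Upsilon+\zeta,\qquad H-\mu I\succeq\tfrac14L-\zeta'I,\qquad\zeta':=\zeta_++b+s_0/2.\tag{4.7}$$

The hypothesis $D\succeq\Pi_{<\mu}(H)$ now implies

$$H-\mu I+\zeta'D\succeq0.\tag{4.8}$$

We test (4.8) on a vector that is concentrated near $j$ and is at most half occupied. Let $\chi=S^2e_j$, which is a probability vector. From $(L\Psi)_j\ge0$ and (4.5), we get

$$\chi^\top\varrho\le\chi^\top\nu\le Czh^3.$$

Both $\max_i\chi_i$ and $\chi^\top L\chi$ are at most $(S^2)_{jj}$, which is at most $Ch^3$ by (4.2). By (4.3) with $r=\ell^3$, we have $\|\chi\|^2=(S^4)_{jj}\ge h^3/C$. Thus $w=\chi/\|\chi\|$ satisfies

$$w\circ w\le C\chi,\qquad w^\top Lw\le C.$$

Let $\psi_\xi$ be the entrywise product of $w$ and the plane wave of frequency $\xi$ and modulus one. These complex unit vectors satisfy

$$\sum_\xi\psi_\xi^*D\psi_\xi=n\,(w\circ w)^\top\varrho\le C_1z\ell^3$$

with an absolute constant $C_1\ge1$. Fix $c_0=1/(2C_1)$, so that (4.3) applies with $r=2C_1z\ell^3\le n$. We find a frequency with $\hat L(\xi)\le Cz^{2/3}$ for which $\psi=\psi_\xi$ satisfies $\psi^*D\psi\le1/2$. By the product rule,

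$$\psi^*L\psi\le2w^\top Lw+2\hat L(\xi)\le Cz.$$

The vector $\Upsilon+\zeta-\Phi-\mu$ is nonnegative, and $\chi^\top\Phi=\Psi_j$. Therefore

$$(w\circ w)^\top(\Upsilon+\zeta-\Phi-\mu)\le C\chi^\top(\Upsilon+\zeta-\Phi-\mu)=C\chi^\top\Upsilon\le Cz.$$

Since $\Upsilon\ge0$ and $B\preceq0$, testing (4.8) on $\psi$ yields $0\le Cz-\zeta+\zeta'/2$. Hence $\zeta'\le C(z^2+b)$, and (i) follows from (4.7).

*Step 3: the density.* Let $B$ be diagonal. Put $s=s_0+\zeta_++b+\delta$ and

$$Q:=H+(2s-\mu-\delta)I,\qquad Q_0:=G_s^{-1}-\operatorname{Diag}(\Upsilon).$$

By (4.7), $Q-Q_0$ is diagonal and nonnegative. By (4.6), both matrices are positive definite. Their off-diagonal entries are nonpositive, so their inverses are nonnegative, and

$$0\le Q^{-1}\le Q_0^{-1}=\big(I-G_s\operatorname{Diag}(\Upsilon)\big)^{-1}G_s.$$

The first factor on the right is nonnegative with row sums at most $2$. By (4.2), each row of $G_s$ has squared norm at most $Ch^3/\sqrt s$. So every diagonal entry of $Q^{-2}$ is at most $Ch^3/\sqrt s$. Since $\Pi\preceq4s^2Q^{-2}$, claim (ii) follows. ∎

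### 4.4. Mesh-independent bounds

Lemma 4.3 bounds the kinetic energy in terms of $g$, and Lemma 4.2 bounds $g$ in terms of the kinetic energy. We now combine the two.

**Proposition 4.4.** *Let Assumption 4.1(i) hold, let $-bI\preceq B\preceq0$, and put $z_b:=z+\sqrt b$. The energy $E_B$ has the following properties.*

(i) *Every stable point $P$ satisfies $E_B(P)-\min_{\mathcal D}E_B\le g\le\|M\|_2^2\le Cz_b$.*

(ii) *If $\gamma>Cz_b$, then $D^*$ is the only stable point.*

(iii) *The set $\{P\in\mathcal P\mid E_B(P)<c\}$ is connected for every $c>\min_{\mathcal P}E_B+Cz_b$.*

(iv) *If $B$ is diagonal and $D$ is a stable point or a minimizer over $\mathcal D$, then $D_{jj}\le Ch^3z_b^3$ for all $j$.*

*Proof.* (i) Apply Lemma 4.3 with $D=P$, $\mu=\beta_1$, and $\delta=g$. By (2.3), all $x_i$, and all $y_l$ with $\beta_l<\alpha_1$, satisfy the hypothesis of Lemma 4.2 with $\kappa^2=C(z^2+b+g)$. Lemmas 2.4 and 2.5 give

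$$g\le\|M\|_2^2\le C\kappa\le C(z_b+\sqrt g).$$

Since $z_b\ge1$, each of $g$, $\|M\|_2^2$, and $\kappa$ is at most $Cz_b$. The first inequality in (i) follows from convexity.

(ii) Let $\gamma>0$ and let $P\ne D^*$ be stable. Then $\alpha_1>\beta_1$ by (3.1). Lemma 4.2, with $U=V=x_1$ and with $U=V=y_1$, gives $\|x_1\circ x_1-y_1\circ y_1\|_W\le C\sqrt\kappa$. By (3.1) and (3.2),

$$\gamma\le2g+C\sqrt{g\kappa}\le Cz_b.$$

(iii) Let $C_2$ be a constant valid in (i) and (ii), and let $P_1$ minimize $E_B$ over $\mathcal P$. The deformation in Lemma 3.2 replaces $B$ by $B-sP_1$ and $b$ by $b+s$. Since $z_{b+s}\le z_b+\sqrt s$, we can choose $\bar s=Cz_b$ such that

$$\bar s-C_2z_b>C_2z_{b+\bar s}.$$

At $P_1$, we have $\alpha_1-\beta_1\le C_2z_b$. Hence $P_1$ projects onto the $p$ lowest eigenvectors of $H_B(P_1)-\bar sP_1$, with a gap larger than $C_2z_{b+\bar s}$. It therefore minimizes the deformed energy over $\mathcal D$, and by (ii) it is the only local minimizer on $\mathcal P$ at $s=\bar s$. By (i), Lemma 3.2 applies with the level $E_B(P_1)+C_2z_{b+\bar s}\le E_B(P_1)+Cz_b$.

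(iv) A stable point satisfies $P\preceq\Pi_{\le\beta_1+g}(H)$. A minimizer over $\mathcal D$ satisfies $\Pi_{<\mu}(H)\preceq D\preceq\Pi_{\le\mu}(H)$ with $\mu=\lambda_p(H)$. In both cases, use Lemma 4.3(ii). ∎

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $F$ be the energy (4.1), let Assumption 4.1 hold, and put $\Delta:=C(z+a)$.*

(i) *If $e_{\rm xc}=0$, all three statements of Theorem 3.3 hold with $2R^2$ replaced by $Cz$.*

(ii) *In general, for every $c$ and every component $\mathcal O$ of $\mathcal D_c$, there is a component $O$ of $\mathcal P_{c+\Delta}$ such that*

$$\mathcal O\cap\mathcal P\subset O\qquad\text{and}\qquad\inf_OF\le\inf_{\mathcal O}F+\Delta.$$

*In particular, the ground state energies with integer and with fractional occupations differ by at most $\Delta$. So do the mountain pass levels of any two projectors.*

*Proof.* Part (i) is Proposition 4.4 with $B=0$. For (ii), we first move $\mathcal O$ into a region of bounded density and then apply (G).

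For $\sigma\in[0,1]^n$, the majorant $F_\sigma$ equals $E_B$ up to a constant, where $B$ is diagonal with entries $e'_{\rm xc}(\sigma_j/h^3)$. We may take

$$b=b(\sigma):=\frac ah\max_j\sigma_j^{1/3}.$$

Let $D$ be a stable point of $F_\sigma$ or a minimizer of $F_\sigma$ over $\mathcal D$. By Proposition 4.4(iv),

$$b(\operatorname{diag}D)\le Ca\big(z+\sqrt{b(\sigma)}\big)\le\tfrac12\big(b(\sigma)+b_0\big),\qquad b_0:=C(z+a)^2.\tag{4.9}$$

A local minimizer $D$ of $F$, on $\mathcal P$ or on $\mathcal D$, is such a point for $\sigma=\operatorname{diag}D$. It therefore satisfies $b(\operatorname{diag}D)\le b_0$.

Let $\varphi(\sigma)=\min_{\mathcal D}F_\sigma$. The matrix $W$ is positive definite on vectors with zero sum, so all minimizers $D'$ of $F_\sigma$ over $\mathcal D$ have the same diagonal. We denote it by $\mathcal T(\sigma)$. By uniqueness and compactness, $\mathcal T$ is continuous. Moreover,

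$$\varphi(\operatorname{diag}D)\le F(D)\quad(D\in\mathcal D),\qquad\varphi(\mathcal T(\sigma))\le F(D')\le\varphi(\sigma).$$

Define

$$\Sigma:=\{\sigma\in[0,1]^n\mid\varphi(\sigma)<c,\ b(\sigma)\le b_0+1\}.$$

Since $b(\sigma)\le a/h$ on $[0,1]^n$, (4.9) shows that $\mathcal T^j(\operatorname{diag}\mathcal O)\subset\Sigma$ for some $j$. This set is connected. Let $\Sigma'$ be the component of $\Sigma$ that contains it.

We claim that $\sigma=\operatorname{diag}D$ lies in $\Sigma'$ whenever $D\in\mathcal O$ and $b(\sigma)\le b_0+1$. Let $D'$ minimize $F_\sigma$ over $\mathcal D$. On the segment from $D$ to $D'$, convexity gives $F\le F_\sigma\le F(D)<c$, and (4.9) gives $b\le b_0+1$. Hence $D'\in\mathcal O$, and $\sigma$ and $\mathcal T(\sigma)$ lie in the same component of $\Sigma$. Repeating this step $j$ times proves the claim.

Take $c'=c+\Delta$ in (G). If the constant in $\Delta$ is large enough, Proposition 4.4(i) and (iii) show that, for every $\sigma\in\Sigma$, we have $\min_{\mathcal P}F_\sigma\le\varphi(\sigma)+\Delta$, and $O_\sigma$ is nonempty and connected. Let $O$ be the component of $\mathcal P_{c+\Delta}$ that contains $\bigcup_{\sigma\in\Sigma'}O_\sigma$.

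Let $P\in\mathcal O\cap\mathcal P$. Its component in $\mathcal P_c$ contains a local minimizer $P'$, which also lies in $\mathcal O$. By the claim, $\operatorname{diag}P'\in\Sigma'$. Hence $P'\in O_{\operatorname{diag}P'}\subset O$, and so $P\in O$.

Finally, $\inf_{\mathcal O}F$ is attained at a local minimizer $D$ of $F$ on $\mathcal D$. By the claim, $\sigma=\operatorname{diag}D$ lies in $\Sigma'$. A minimizer of $F_\sigma$ over $\mathcal P$ then belongs to $O$, and its energy is at most $F(D)+\Delta$. ∎

### 4.5. Systems without a gap

A large gap removes the spurious local minimizers. We now show that a dense spectrum makes their error small. Let $e_{\rm xc}=0$, and for $2\le2m\le\min\{p,n-p\}$ put

$$\omega_m:=\lambda_{p+2m}(H^*)-\lambda_{p+1-2m}(H^*).$$

This quantity refers only to the solution of the convex ensemble problem.

**Theorem 4.6.** *Let Assumption 4.1 hold with $e_{\rm xc}=0$. There is a constant $C_z$, depending only on $z$, such that every stable point $P$ of (4.1) satisfies*

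$$F(P)-\min_{\mathcal D}F\le C_z\big(\omega_m+m^{-1/6}\big)^{1/2}.$$

*Proof.* By Proposition 4.4(i), the left-hand side is at most $g\le\|M\|_2^2\le Cz$. So we may assume $\omega_m\le1$. Let $H=H(P)$, $d=\operatorname{diag}(P-D^*)$, and $v=Wd$. Then $H=H^*+\operatorname{Diag}(v)$, and

$$\|d\|_W^2=\langle H-H^*,P-D^*\rangle\le g\le C_z.$$

Put $\eta=m^{-1/6}$. Split $v=v'+v''$, where $v'$ contains the frequencies with $\hat L(\xi)\le\eta^4$. By (4.2), the corresponding part of $W$ has diagonal entries at most $C\eta^2$. The Cauchy–Schwarz inequality gives $\max_j|v_j'|\le C_z\eta$. For the remaining part,

$$\|v''\|^2\le\eta^{-4}v^\top Lv=4\pi h^{-3}\eta^{-4}\|d\|_W^2\le C_zh^{-3}\eta^{-4}.$$

Let $\Pi$ project either onto $p+2m$ lowest eigenvectors of $H^*$, or onto $p+1-m$ lowest eigenvectors of $H$. Lemma 4.3(ii) gives $\Pi_{jj}\le C_zh^3$. Here we take $(\mu,\delta)=(\lambda_p(H^*),1)$ in the first case and $(\mu,\delta)=(\beta_1,g)$ in the second. Hence

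$$\|\Pi\operatorname{Diag}(v'')\Pi\|_{\rm F}^2\le\sum_j(v_j'')^2\,\Pi_{jj}\le C_z\eta^{-4}.$$

All but at most $m$ eigenvalues of this matrix thus have modulus at most $C_z\eta^{-2}m^{-1/2}=C_z\eta$. So the quadratic forms of $H$ and $H^*$ differ by at most $C_z\eta$ on the unit vectors of a subspace of codimension $m$ in the range of $\Pi$. The min-max principle, applied to both choices of $\Pi$, gives

$$\lambda_{p+m}(H)\le\lambda_{p+2m}(H^*)+C_z\eta,\qquad\lambda_{p+1-2m}(H^*)\le\lambda_{p+1-m}(H)+C_z\eta.$$

The result follows from (2.5) with $\omega=\omega_m+C_z\eta$. ∎

*Remark* 4.7. Consider a sequence of such systems with bounded $z$. If $\omega_m\to0$ for each fixed $m$, then the largest total error among all local minimizers tends to zero. If $\omega_m=O(m/p)$ for $m=\lfloor p^{6/7}\rfloor$, which is the level spacing expected of a metal, this error is $O(p^{-1/14})$.

## 5. Conclusion

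In problem (1.1), passing from fractional occupations to orthogonality constraints changes minimum values and barriers by an amount that does not grow with the number of orbitals. For convex $q$, every local minimizer is therefore globally optimal up to the sharp constant $2R^2$. For the finite difference Kohn–Sham energy under Assumption 4.1, the corresponding bounds depend only on the local nuclear charge and on the strength of the exchange-correlation term.

These results have limits. We have not estimated the absolute constants of section 4, and the bounds do not imply chemical accuracy for a small molecule. A nonconvex exchange-correlation term can still create poor local minimizers in the ensemble model, and Theorem 4.5 does not exclude them. It also remains open whether GR or GP reaches the stated accuracy in a number of iterations that is independent of the size of the system.

## References

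[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] A. Anantharaman and E. Cancès, *Existence of minimizers for Kohn–Sham models in quantum chemistry*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 26 (2009), pp. 2425–2455.

[3] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization*, Math. Oper. Res., 1 (1976), pp. 225–245.

[4] V. Bach, E. H. Lieb, M. Loss, and J. P. Solovej, *There are no unfilled shells in unrestricted Hartree–Fock theory*, Phys. Rev. Lett., 72 (1994), pp. 2981–2983.

[5] N. Boumal, V. Voroninski, and A. S. Bandeira, *Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs*, Comm. Pure Appl. Math., 73 (2020), pp. 581–608.

[6] E. Cancès, G. Kemlin, and A. Levitt, *Convergence analysis of direct minimization and self-consistent iterations*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 243–274.

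[7] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.

[8] B. Gao, X. Liu, X. Chen, and Y.-X. Yuan, *A new first-order algorithmic framework for optimization problems with orthogonality constraints*, SIAM J. Optim., 28 (2018), pp. 302–332.

[9] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[10] E. H. Lieb, *Variational principle for many-fermion systems*, Phys. Rev. Lett., 46 (1981), pp. 457–459.

[11] E. H. Lieb and B. Simon, *The Thomas–Fermi theory of atoms, molecules and solids*, Adv. Math., 23 (1977), pp. 22–116.

[12] X. Liu, Z. Wen, X. Wang, M. Ulbrich, and Y. Yuan, *On the analysis of the discretized Kohn–Sham density functional theory*, SIAM J. Numer. Anal., 53 (2015), pp. 1758–1785.

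[13] S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira, *Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality*, in Proceedings of the Conference on Learning Theory, 2017.

[14] F. Q. Nazar and C. Ortner, *Locality of the Thomas–Fermi–von Weizsäcker equations*, Arch. Ration. Mech. Anal., 224 (2017), pp. 817–870.

[15] B. Simon, *Schrödinger semigroups*, Bull. Amer. Math. Soc. (N.S.), 7 (1982), pp. 447–526.

[16] J. P. Solovej, *Proof of the ionization conjecture in a reduced Hartree–Fock model*, Invent. Math., 104 (1991), pp. 291–311.

[17] H. Zhang, A. Milzarek, Z. Wen, and W. Yin, *On the geometric analysis of a quartic-quadratic optimization problem under a spherical constraint*, arXiv:1908.00745, 2019.

[18] *Ground states of the Kohn–Sham energy with prescribed occupation numbers*, preprint, arXiv:2612.16872, 2026.
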